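\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sd}{sd}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Orth}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{Convergence of the R-NL Iteration:\\ Limits, Rates and Global Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The R-NL estimator of Hediger, N\"af and Wolf computes its eigenvectors by an
iteration that is known to approach the set of critical points of a nonconvex
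likelihood. We show that the iterated dispersion matrices almost surely converge to
a single fixed point, for any sample size and dimension, and that they do so at a
linear rate if the shrunken eigenvalues are rounded. Our main result is global.
When dimension and sample size are proportional and an explicit bound on the spread
of the eigenvalues holds, the iterates approach the global optimum from every
starting point at a dimension-free geometric rate, up to a vanishing error. An
example shows that fixed points need not be unique.
\end{abstract}

\section{Introduction}

The sample covariance matrix is unreliable when the data have heavy tails, and also
when the dimension $p$ is comparable to the sample size $n$. For elliptical data,
the estimator of \citet{Tyler} removes the first difficulty. Nonlinear shrinkage
\citep{LW12,LW22} is designed for the second.

Most methods that treat both difficulties add linear shrinkage or a penalty to
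Tyler's iteration; for example, see \citet{CWH}. The theory of such iterations is
well developed. \citet{YT} prove convergence of a reweighting algorithm for a broad
class of penalties. \citet{FM} and \citet{LR} prove linear convergence of Tyler's
own iteration for elliptical samples. \citet{CM} and \citet{ZCS} show that, in high
dimensions, the limits behave like (linearly shrunken) Gaussian sample covariance
matrices.

Much less is known about the robust nonlinear shrinkage (R-NL) estimator of
\citet{HNW}. It fixes a matrix $\Lambda_0$ of shrunken eigenvalues and optimizes
Tyler's likelihood over the eigenvectors, by an iteration that is also a boundary
case of the algorithm of \citet{BOP}. The main theorem of \citet[Theorem~1]{HNW}
states that the objective is monotone along the iterates and that their distance to
the set of critical points tends to zero. Three questions are left open. First, the
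theorem does not show that the iterates have a limit. Second, it gives no rate.
Third, a critical point of a nonconvex problem may be far from optimal. In this
paper we address all three, allowing $\Lambda_0$ to be computed from the same data,
as it is in practice.

We proceed as follows. Section~\ref{sec:cont} summarizes the results and relates
them to earlier work. Section~\ref{sec:ex} recalls the iteration and shows by
example what can go wrong. Section~\ref{sec:method} contains the theorems and their
proofs, and Section~\ref{sec:concl} concludes.

\subsection{Contributions}\label{sec:cont}

Theorem~\ref{thm:limit} shows that, for almost every sample, the iterated
dispersion matrices converge along a path of finite length. This holds for all $n$
and $p$, and simultaneously for all $\Lambda_0$, all starting points and all ways
of breaking ties between eigenvectors.

Theorem~\ref{thm:global} is our main result. Let $p/n\to c\neq1$, let $\kappa$
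bound the condition number of $\Lambda_0$, and let $K$ bound the ratio of the
largest to the average eigenvalue of the true dispersion matrix. If
\begin{equation}\label{eq:cond}
(\kappa-1)\sqrt{cK/2}<\rho<1,
\end{equation}
then, with probability tending to one, $\ell$ steps from any starting point bring
the objective within $O(\rho^{2\ell}+\sqrt{\ln n/n})$ of its \emph{global} minimum.
The iterates also approach every global minimizer, as well as the shrinkage
estimate built on the eigenvectors of a Gaussian sample. No moments of the data and
no smoothness of the shrinkage rule are required.

Theorem~\ref{thm:linear} shows that convergence to the exact limit is almost surely
linear. It applies for all $n$ and $p$ if $\Lambda_0$ is rounded to any finite
precision, and without rounding if $n>3p(p+1)/2$. We show that some restriction of
this kind is necessary.

\citet[Lemmas~4 and~5]{HNW} also assert that the fixed point is unique, and deduce
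convergence to it. Their argument treats two fixed points as eigenvector matrices
of the same weighted covariance matrix, although the weights depend on the fixed
point. Section~\ref{sec:ex} shows that uniqueness can fail with positive
probability.

The closest general result we know is that of \citet{AK}. They use the
Kurdyka--\L ojasiewicz method \citep{AB} to prove convergence of the unit-step
Frank--Wolfe algorithm for strongly convex maximization. R-NL is a unit-step
Frank--Wolfe algorithm, but strong convexity in the matrix variable fails when
$n<p(p+1)/2-1$. Their argument still gives convergence of the weights, and we claim
no novelty for that step (Lemma~\ref{lem:weights}). R-NL also resembles the
self-consistent field iteration, for which convergence \citep{Levitt} and local
rates \citep{BLL,CKL} are known under an assumed eigenvalue gap. Our formula for
the local rate is the analogue of theirs, but we assume neither a gap nor
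nondegeneracy.

None of these results gives global optimality for R-NL. The global theory of
Tyler's estimator does not apply either, since the matrices with a given spectrum
do not form a geodesically convex set and the update is discontinuous. From
\citet{CM} and \citet{ZCS} we take the plan of showing that the weights become
nearly equal. We carry it out with an integration by parts in the tradition of
\citet{Stein}, along rotations that leave the eigenvectors unchanged. We combine it
with a device familiar from statistical mechanics: concentration of a concave
function controls its gradient.

\begin{table}[t]
\caption{Notation}
\centering
\begin{tabular}{l|l}
Symbol & Description\\ \hline
$H$ & True dispersion matrix\\
$S_Z$ & Sign covariance matrix $n^{-1}\sum_t Z_tZ_t^\top$\\
$\Lambda_0=\diag(\delta_1,\dots,\delta_p)$ & Shrunken eigenvalues, in increasing order\\
$D=\diag(d_1,\dots,d_p)$ & The inverse of $\Lambda_0$\\
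$\Orth$, $\M$ & Orthogonal group, and the orbit $\{UDU^\top:U\in\Orth\}$\\
$\cE(A)$ & All $U\in\Orth$ with $U^\top AU$ diagonal and nondecreasing\\
$q(A)$ & Vector with entries $q_t(A)=Z_t^\top AZ_t$\\
$\bar a$, $\sd(a)$ & $n^{-1}\sum_ta_t$ and $\{n^{-1}\sum_t(a_t-\bar a)^2\}^{1/2}$\\
$C$ & A constant that may change from line to line
\end{tabular}
\end{table}

\section{Motivational Example}\label{sec:ex}

Given observations $Y_1,\dots,Y_n\in\R^p$, put $Z_t:=Y_t/\|Y_t\|$. For positive
definite $P$ let
\[
f(P):=\frac1n\sum_{t=1}^n\ln q_t(P),\qquad
F(P):=\frac1n\sum_{t=1}^n\frac{Z_tZ_t^\top}{q_t(P)}.
\]
R-NL obtains $\Lambda_0$ by shrinking the eigenvalues of $S_Z$. It then seeks the
minimum of $f$ on $\M$ through
\begin{equation}\label{eq:it}
V^{[\ell+1]}\in\cE\bigl(F(P^{[\ell]})\bigr),\qquad
H^{[\ell]}:=V^{[\ell]}\Lambda_0(V^{[\ell]})^\top,\qquad
P^{[\ell]}:=(H^{[\ell]})^{-1},
\end{equation}
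started at $V^{[1]}\in\cE(S_Z)$. We call any solution of \eqref{eq:it}, with
arbitrary $V^{[1]}\in\Orth$, an \emph{R-NL sequence}. We call $P$ a \emph{fixed
point} if $P=VDV^\top$ for some $V\in\cE(F(P))$. Since eigenvectors have arbitrary
signs, convergence always refers to $H^{[\ell]}$ or $P^{[\ell]}$.

An R-NL sequence need not converge. Take $n=p=2$, $Z_t=e_t$ and
$\delta_1<\delta_2$. At both elements of $\M$ with eigenvectors $(1,\pm1)^\top$, the
matrix $F$ is a multiple of the identity. A sequence may therefore alternate
between them forever.

We next consider uniqueness. Suppose that $n=p$, that $Z=(Z_1,\dots,Z_p)$ is
invertible, and that $\Lambda_0$ consists of the eigenvalues of $S_Z$. Then
\begin{equation}\label{eq:had}
S_Z^{-1}\text{ is the only global minimizer of $f$ on $\M$.}
\end{equation}
Indeed, Hadamard's inequality gives $\prod_tq_t(P)\ge\det(Z^\top PZ)$, and the
right side is constant on $\M$. Equality holds exactly when
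$P^{-1}=p^{-1}\sum_tw_tZ_tZ_t^\top$ with positive $w_t$. Comparing trace and
determinant with those of $S_Z$ gives $\bar w=\prod_tw_t=1$, so all $w_t$ equal
one.

Now let $p=3$, $Z_1=e_2$ and $Z_{2,3}=(\pm1/2,0,\sqrt3/2)^\top$, so that
$6S_Z=\diag(1,2,3)$. The scale of $\Lambda_0$ does not affect the eigenvectors in
\eqref{eq:it}, and we take $\Lambda_0=6S_Z$. Direct calculation gives
\[
\begin{array}{c|c|c}
P^{-1}&F(P)&\exp\{3f(P)\}\\ \hline
\diag(1,2,3)&\diag(3,6,9)/9&8/64\\
\diag(2,1,3)&\diag(4,3,12)/9&9/64
\end{array}
\]
In each row the two diagonals are ordered alike, so both matrices are fixed points.
The first is a strict minimizer by \eqref{eq:had}. The second is a strict local
minimizer, because the Hessian \eqref{eq:hess} below equals
$\frac49G_{12}^2+\frac{64}9G_{13}^2+3G_{23}^2$ there.

This behavior is not confined to a null set. Take $n=3k$, place $k$ observations
near each of the three directions, and let $\Lambda_0$ be near $\diag(1,2,3)$. As
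functions on $\Orth$, both $f$ and $F$ change by a small amount, uniformly in $k$.
Hence a local minimizer persists near each of the two matrices. It commutes with
its $F$ and the strict ordering is preserved, so it is a fixed point. For large
$k$, this covers every shrinkage rule whose correction vanishes, locally uniformly,
as $n\to\infty$ with $p$ fixed. With positive probability, there is thus a fixed
point that is not a global minimizer.

\section{Methodology}\label{sec:method}

We use the model of \citet{HNW}: the observations are i.i.d.\ with
$Y_t=R_tH^{1/2}\xi_t$, where $H$ is positive definite, $\xi_t$ is uniform on the
unit sphere, and $R_t>0$ is independent of $\xi_t$ and has a density.
Sections~\ref{sec:limit} and~\ref{sec:linear} only use that the sample has a joint
density. We call $\Lambda_0$ \emph{admissible} if
$0<\delta_1\le\dots\le\delta_p$ and, in case $p>n$, also
$\delta_1=\dots=\delta_{p-n+1}$. The R-NL algorithm enforces both conditions. We
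ignore the trivial case in which $\Lambda_0$ is a multiple of the identity.

For symmetric $A$, the minimizers of $\Tr(AP)$ over $P\in\M$ are exactly the
matrices $VDV^\top$ with $V\in\cE(A)$ \citep{Theobald}. Concavity gives
$f(P')\le f(P)+\Tr\{F(P)(P'-P)\}$. Hence $f$ is nonincreasing along R-NL sequences,
and every global minimizer is a fixed point.

The set $\M$ is a compact analytic manifold. Its normal space at $P$ consists of
the symmetric matrices that commute with $P$. The gradient of $f$ on $\M$ is the
tangential part of $F(P)$, so $P$ is critical exactly when it commutes with $F(P)$.
At such a point choose an orthonormal basis in which $P=D$ and
$F(P)=\diag(\lambda_1,\dots,\lambda_p)$. The tangent vectors are the symmetric $G$
with $G_{ij}=0$ whenever $d_i=d_j$. Differentiating twice along
$e^{s\Theta}Pe^{-s\Theta}$, with $\Theta$ skew-symmetric and $G=\Theta P-P\Theta$,
shows that the Hessian is $\cA-\cB$, where
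\begin{equation}\label{eq:hess}
\langle G,\cA G\rangle=\sum_{i,j:\,d_i\ne d_j}
\frac{\lambda_j-\lambda_i}{d_i-d_j}\,G_{ij}^2,\qquad
\langle G,\cB G\rangle=\frac1n\sum_{t=1}^n\frac{q_t(G)^2}{q_t(P)^2}.
\end{equation}

In the proofs of Theorems~\ref{thm:limit} and~\ref{thm:linear} we may assume
$n\ge p$. Indeed, if $p>n$, the observations almost surely span a space $L$ of
dimension $n$, and every $F(P)$ has kernel $L^\perp$. All fixed points, and all
$P^{[\ell]}$ with $\ell\ge2$, act as $d_1I$ on $L^\perp$. Their restrictions to $L$
are the fixed points and iterates of the $n$-dimensional problem with eigenvalues
$\delta_{p-n+1},\dots,\delta_p$. Up to rotation, that problem is determined by the
Gram matrix of the observations. In both dimensions, the map from full-rank samples
to their Gram matrices is a submersion onto the positive definite cone, so null
sets correspond.

We use the \emph{transversality theorem} in the following form
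\citep[Chapter~2]{GP}. If a smooth map $(y,x)\mapsto\Xi(y,x)$ on an open subset of
a product of manifolds is a submersion, then for almost every $y$ the map
$\Xi(y,\cdot)$ is transversal to a given submanifold of the target. For the
dimension theory of semialgebraic sets we refer to \citet{BCR}.

\subsection{Existence of the Limit}\label{sec:limit}

We begin with the weights, which converge for every sample. The proof follows
\citet{AB} and \citet{AK}.

\begin{lemma}\label{lem:weights}
For an R-NL sequence put $u_\ell:=\|q(P^{[\ell+1]})-q(P^{[\ell]})\|$. There is
$\alpha>0$ such that $\sum_{k\ge\ell}u_k=O(\ell^{-\alpha})$.
\end{lemma}

\begin{proof}
Let $h_\ell:=f(P^{[\ell]})-\lim_kf(P^{[k]})\ge0$ and
$x_t:=q_t(P^{[\ell+1]})/q_t(P^{[\ell]})$. All $q_t$ lie in $[d_p,d_1]$. Since
$P^{[\ell+1]}$ minimizes $\Tr\{F(P^{[\ell]})\,\cdot\,\}$, we have $\bar x\le1$, and
so
\[
h_\ell-h_{\ell+1}\ge\frac1n\sum_t(x_t-1-\ln x_t)\ge u_\ell^2/C.
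\]
The matrix $F(P^{[\ell-1]})$ is normal to $\M$ at $P^{[\ell]}$. Hence
\[
\|\operatorname{grad}f(P^{[\ell]})\|\le
\|F(P^{[\ell]})-F(P^{[\ell-1]})\|_F\le Cu_{\ell-1}.
\]
The inequality of \citet{Loj} for analytic functions, together with compactness,
gives $\theta\in[1/2,1)$ such that
$h_\ell^\theta\le C\|\operatorname{grad}f(P^{[\ell]})\|$ for large $\ell$. By
concavity of $h\mapsto h^{1-\theta}$,
\[
u_\ell^2\le Ch_\ell^\theta(h_\ell^{1-\theta}-h_{\ell+1}^{1-\theta})
\le Cu_{\ell-1}(h_\ell^{1-\theta}-h_{\ell+1}^{1-\theta}).
\]
Thus $2u_\ell\le u_{\ell-1}+C(h_\ell^{1-\theta}-h_{\ell+1}^{1-\theta})$. Summation
gives, with $\alpha:=(1-\theta)/\theta$,
\[
\sum_{k\ge\ell}u_k\le u_{\ell-1}+Ch_\ell^{1-\theta}\le Cu_{\ell-1}^\alpha .
\]
In particular the series converges, so some $j\in(\ell,2\ell]$ has
$u_{j-1}\le C/\ell$. The last display at $j$ yields
$\sum_{k\ge2\ell}u_k\le C\ell^{-\alpha}$.
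\end{proof}

It follows that $F(P^{[\ell]})$ converges. Its limit may have repeated eigenvalues,
which is what happens in the first example of Section~\ref{sec:ex}. The next lemma
shows that, for almost every sample, the vector $q$ detects any motion that a
repeated eigenvalue permits. The exceptional set does not involve $\Lambda_0$.

\begin{lemma}\label{lem:generic}
Let $n\ge p$. With probability one, the following holds for every
$A=\sum_tw_tZ_tZ_t^\top$ with $w\in(0,\infty)^n$. If a symmetric matrix $G$ commutes
with $A$, has trace zero on each eigenspace of $A$, and satisfies $q(G)=0$, then
$G=0$.
\end{lemma}

\begin{proof}
The symmetric matrices whose ordered eigenvalues have given multiplicities form a
submanifold. Its tangent space at $A$ is spanned by the spectral projectors of $A$
and the matrices $\Theta A-A\Theta$ with $\Theta$ skew-symmetric. The first two
conditions thus say that $G$ is normal to this submanifold.

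The map $(Y,w)\mapsto A=Y\diag(w)Y^\top$ is a submersion where
$Y\in\R^{p\times n}$ has rank $p$. To see this, note that the direction $EY$ is
mapped to $EA+AE^\top$ and that $A$ is invertible. Hence, for almost every $Y$, the
map $w\mapsto Y\diag(w)Y^\top$ is transversal to each of the finitely many
submanifolds. This means that no nonzero normal vector is orthogonal to all
$Y_tY_t^\top$. Rescaling the weights replaces $Y_t$ by $Z_t$.
\end{proof}

\begin{theorem}\label{thm:limit}
Let $n$ and $p$ be arbitrary. With probability one, the following holds for every
admissible $\Lambda_0$ and every R-NL sequence. The matrices $P^{[\ell]}$ converge
to a fixed point, and for some $\alpha>0$,
\[
\|H^{[\ell]}-H^{[\infty]}\|_F\le\sum_{k\ge\ell}\|H^{[k+1]}-H^{[k]}\|_F
=O(\ell^{-\alpha}).
\]
\end{theorem}

\begin{proof}
Let $n\ge p$ and $A_\ell:=F(P^{[\ell]})$. By Lemma~\ref{lem:weights}, $A_\ell$
converges to a matrix $A_\infty$ of the form in Lemma~\ref{lem:generic}. For $A$
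near $A_\infty$, let $\Pi_a(A)$ be the spectral projector for the eigenvalues of
$A$ near the $a$th distinct eigenvalue of $A_\infty$. It depends smoothly on $A$.
The linear map
\[
\mathcal L_A(G):=\bigl(AG-GA,\ (\Tr\{\Pi_a(A)G\})_a,\ q(G)\bigr)
\]
is injective on symmetric matrices for $A=A_\infty$, by Lemma~\ref{lem:generic}.
Therefore $\|G\|_F\le C\|\mathcal L_A(G)\|$ for all $A$ near $A_\infty$.

Take $A=A_\ell$ and $G=P^{[\ell+1]}-P^{[\ell]}$ with $\ell$ large. Since
$P^{[k+1]}$ commutes with $A_k$,
\[
A_\ell G-GA_\ell=(A_{\ell-1}-A_\ell)P^{[\ell]}-P^{[\ell]}(A_{\ell-1}-A_\ell).
\]
Moreover, $\Tr\{\Pi_a(A_k)P^{[k+1]}\}$ is the sum of the $d_i$ over the positions
occupied by the $a$th group of eigenvalues. This sum is the same for all large $k$,
however ties are broken. Hence
\[
\Tr\{\Pi_a(A_\ell)G\}=\Tr\{(\Pi_a(A_{\ell-1})-\Pi_a(A_\ell))P^{[\ell]}\}.
\]
Both expressions are $O(u_{\ell-1})$, and $\|q(G)\|=u_\ell$. We conclude that
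$\|P^{[\ell+1]}-P^{[\ell]}\|_F\le C(u_{\ell-1}+u_\ell)$. Inversion is Lipschitz on
$\M$, so Lemma~\ref{lem:weights} gives the bound. Finally, $P^{[\ell+1]}$ minimizes
$\Tr(A_\ell\,\cdot\,)$ on $\M$. Its limit therefore minimizes
$\Tr(A_\infty\,\cdot\,)$ and is a fixed point.
\end{proof}

\subsection{Global Convergence in High Dimensions}\label{sec:global}

In this subsection $n\to\infty$ and $p/n\to c\in(0,\infty)\setminus\{1\}$. We
normalize $\Tr(H)=p$ and assume that the eigenvalues of $H$ lie in a fixed interval
$[K_0,K]$ with $K_0>0$. We also fix $\kappa>1$. Constants may depend on $c$, $K_0$,
$K$, $\kappa$ and, in the theorem, on $\rho$.

Let $\chi_t^2$ be chi-squared variables with $p$ degrees of freedom, independent of
each other and of the data. Put $g_t:=\chi_t\xi_t$ and $X_t:=H^{1/2}g_t$. The $X_t$
are i.i.d.\ $N(0,H)$ and have the same directions as the observations. Define
\[
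r_t(A):=\frac{X_t^\top AX_t}{p},\qquad
S_X(w):=\frac1n\sum_{t=1}^nw_tX_tX_t^\top,\qquad S_X:=S_X(1,\dots,1).
\]
Products and functions of vectors are taken entrywise. Then
$p^{-1}\Tr\{S_X(w)A\}=\overline{w\,r(A)}$, and
\begin{equation}\label{eq:gauss}
pF(P)=S_X\bigl(1/r(P)\bigr),\qquad
f(P)=\overline{\ln r(P)}-\overline{\ln r(I)}.
\end{equation}

We want to show that each step reduces the spread of the weights $1/r_t$.
Perturbation bounds for eigenvectors are of no use here, since most eigenvalue gaps
are of order at most $1/p$. The following bound involves no gaps.

\begin{lemma}\label{lem:rot}
Let $w\in(0,\infty)^n$ be deterministic, and let $\Pi$ be an orthogonal projector
that is a measurable function of $S_X(w)$. Then
\[
\sd\bigl(\E\,r(\Pi)\bigr)\le b\,\frac{\sd(w)}{\bar w},\qquad
b:=\sqrt{\frac{K(p+1)}{2n}}.
\]
\end{lemma}

\begin{proof}
Put $A:=\Pi-I/2$, $a_t:=\E\,r_t(A)=\E\,r_t(\Pi)-1/2$ and
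$\tilde X_t:=\sqrt{w_t}X_t$. For $s\ne t$ consider the rotation
\[
(\tilde X_s,\tilde X_t)\mapsto
(\cos\theta\,\tilde X_s+\sin\theta\,\tilde X_t,\
-\sin\theta\,\tilde X_s+\cos\theta\,\tilde X_t).
\]
It preserves Lebesgue measure. It also preserves $S_X(w)$, and hence $A$. Let $\pi$
be the joint density of $\tilde X_1,\dots,\tilde X_n$. At $\theta=0$,
\[
\partial_\theta(\tilde X_s^\top A\tilde X_t)
=\tilde X_t^\top A\tilde X_t-\tilde X_s^\top A\tilde X_s,\qquad
\partial_\theta\ln\pi=-\frac{w_t-w_s}{w_sw_t}\,\tilde X_s^\top H^{-1}\tilde X_t .
\]
The Lebesgue integral of $(\tilde X_s^\top A\tilde X_t)\,\pi$ is unchanged by the
rotation. We may differentiate under the integral, since $A$ is bounded and
constant in $\theta$, and $\pi$ has Gaussian decay. This gives
\begin{equation}\label{eq:ibp}
p(w_ta_t-w_sa_s)=(w_t-w_s)\,\E\bigl[X_t^\top AH^{1/2}g_sg_s^\top g_t\bigr],
\end{equation}
which also holds for $s=t$.

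Let $E_t:=n^{-1}\sum_s(w_t-w_s)(g_sg_s^\top-I)$. Averaging \eqref{eq:ibp} over $s$
and subtracting $p(w_t-\bar w)a_t$ from both sides yields
\[
p(\bar wa_t-\overline{wa})=\E\bigl[X_t^\top AH^{1/2}E_tg_t\bigr].
\]
As $A^2=I/4$, we have $\E\|H^{1/2}AX_t\|^2\le Kp/4$. The term $s=t$ of $E_t$
vanishes, so $E_t$ is independent of $g_t$, and
\[
\E\|E_tg_t\|^2=\E\|E_t\|_F^2=\frac{p(p+1)}{n^2}\sum_s(w_t-w_s)^2 .
\]
By the Cauchy--Schwarz inequality,
\[
(\bar wa_t-\overline{wa})^2\le\frac{K(p+1)}{4n}\cdot\frac1n\sum_s(w_t-w_s)^2 .
\]
The average over $t$ of the left side is at least $\bar w^2\sd(a)^2$. That of the
right side equals $b^2\sd(w)^2$.
\end{proof}

The weights in \eqref{eq:it} depend on the data, so we need a version that is
uniform in $w$ and free of expectations. Put $\eps:=(\ln n/n)^{1/4}$.

\begin{lemma}\label{lem:unif}
With probability tending to one, $\max_t|r_t(I)-1|\le C\eps^2$ and the following
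holds. For all $w\in[1/2,2\kappa]^n$, all $V\in\cE(S_X(w))$ and all $k$, the
projector $\Pi$ onto the first $k$ columns of $V$ satisfies
\[
\sd\bigl(r(\Pi)\bigr)\le b\,\frac{\sd(w)}{\bar w}+C\eps .
\]
\end{lemma}

\begin{proof}
An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$.
It deviates from its mean by more than $x$ with probability at most
$2e^{-x^2/(2L^2)}$ \citep{BLM}. Applying this to $\sqrt{r_t(I)}$, with $L^2=K/p$,
gives the first claim.

Let $\phi_k(w)$ be the minimum of $\overline{w\,r(\Pi)}$ over all orthogonal
projectors of rank $k$. The projector in the statement attains it. Put
$\psi_k(w):=\E\,\phi_k(w)$ and $\mathcal W:=[1/4,3\kappa]^n$. For $w\in\mathcal W$
we have $\psi_k(w)\le3\kappa$, and
\[
\sqrt{\phi_k(w)}=(np)^{-1/2}\min_\Pi
\bigl\|\Pi H^{1/2}(g_1,\dots,g_n)\diag(w)^{1/2}\bigr\|_F
\]
is Lipschitz in $(g_1,\dots,g_n)$ with $L^2=3\kappa K/(np)$. Hence, for
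$1/(np)\le x\le1$, the probability of $|\phi_k(w)-\psi_k(w)|>Cx$ is at most
$2e^{-npx^2/C}$. Let $x$ be a large multiple of $\eps^2$. Take a union bound over
$k$ and over a grid in $\mathcal W$ of mesh $1/n$, which has at most $(Cn)^n$
points. In the maximum norm, $\phi_k$ is Lipschitz with constant
$\overline{r(I)}\le2$, and $\psi_k$ with constant one. Thus, with probability
tending to one,
\begin{equation}\label{eq:conc}
\max_k\sup_{w\in\mathcal W}|\phi_k(w)-\psi_k(w)|\le C\eps^2 .
\end{equation}

Next let $w,w'\in\mathcal W$ be deterministic with the same mean. Let $\Pi'$ attain
$\phi_k(w')$, chosen as a measurable function of $S_X(w')$. Then
$\phi_k(w)\le\phi_k(w')+\overline{(w-w')\,r(\Pi')}$. Taking expectations and using
Lemma~\ref{lem:rot} gives
\begin{equation}\label{eq:det}
\psi_k(w)-\psi_k(w')\le\sd(w-w')\,b\,\sd(w')/\bar w .
\end{equation}
This is a property of the deterministic function $\psi_k$, so it may be used at
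data-dependent arguments.

Now take $w$ and $\Pi$ as in the statement and write $r:=r(\Pi)\in[0,2]^n$. We may
assume $\sd(r)>8\eps$. Then $w':=w-\eps(r-\bar r)/\sd(r)$ lies in $\mathcal W$, has
the same mean as $w$, and satisfies $\sd(w-w')=\eps$. Also
$\phi_k(w')\le\overline{w'r}=\phi_k(w)-\eps\sd(r)$. By \eqref{eq:conc} and
\eqref{eq:det},
\[
\eps\sd(r)\le\phi_k(w)-\phi_k(w')\le
\eps\,b\,\frac{\sd(w)+\eps}{\bar w}+C\eps^2 .
\]
Dividing by $\eps$ completes the proof.
\end{proof}

Fix $V_X\in\cE(S_X)$ and put $H_X:=V_X\Lambda_0V_X^\top$ and $P_X:=H_X^{-1}$. The
matrix $H_X$ is the shrinkage estimate with eigenvalues $\Lambda_0$ that one would
form if the Gaussian sample were observed.

\begin{theorem}\label{thm:global}
Assume \eqref{eq:cond}. There are a constant $C$ and a deterministic sequence
$\eta_n\to0$ such that the following holds with probability tending to one. For
every admissible $\Lambda_0$ with entries in $[1,\kappa]$, every R-NL sequence,
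every global minimizer $H_\star^{-1}$ of $f$ on $\M$, and every $\ell\ge1$,
\begin{align}
f(P^{[\ell]})-\min_{\M}f&\le C\Bigl(\rho^{2\ell}+\sqrt{\ln n/n}\Bigr),
\label{eq:value}\\
\frac1p\|H^{[\ell]}-H_\star\|_F^2+\frac1p\|H^{[\ell]}-H_X\|_F^2
&\le C\rho^\ell+\eta_n .\label{eq:dist}
\end{align}
\end{theorem}

\begin{proof}
We work on the event of Lemma~\ref{lem:unif}, with $n$ large. In particular
$(\kappa-1)b\le\rho$. The case $\ell=1$ is covered by enlarging $C$, so it suffices
to bound the iterate with index $\ell+1$.

\emph{Step 1: the weights.} Write $r:=r(P^{[\ell]})$, $w:=1/r$ and
$\sigma_\ell:=\sd(r)$. We have $(1-C\eps^2)/\kappa\le r_t\le1+C\eps^2$, so
$w\in[1/2,2\kappa]^n$. Comparing $w$ with the constant $1/\bar r$ gives
$\sd(w)\le\sigma_\ell/(\bar r\min_tr_t)$. Since $\bar w\ge1/\bar r$,
\begin{equation}\label{eq:cv}
\sd(w)/\bar w\le\kappa\sigma_\ell+C\eps^2 .
\end{equation}
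Let $\Pi_k$ and $\Pi_k^X$ project onto the first $k$ columns of $V^{[\ell+1]}$ and
$V_X$. With $\gamma_k:=d_k-d_{k+1}\ge0$,
\begin{equation}\label{eq:layer}
P^{[\ell+1]}=d_pI+\sum_{k<p}\gamma_k\Pi_k,\qquad
P_X=d_pI+\sum_{k<p}\gamma_k\Pi^X_k,\qquad
\sum_{k<p}\gamma_k\le1-\frac1\kappa .
\end{equation}
By \eqref{eq:gauss}, $V^{[\ell+1]}\in\cE(S_X(w))$. As $\sd$ is a seminorm,
Lemma~\ref{lem:unif} and \eqref{eq:cv} give
\[
\sigma_{\ell+1}\le(\kappa-1)b\,\sigma_\ell+C\eps\le\rho\,\sigma_\ell+C\eps .
\]
Thus $\sigma_\ell\le C\tau$, where $\tau:=\rho^\ell+\eps$. Using \eqref{eq:cv} and
Lemma~\ref{lem:unif} again, the second time with constant weights, we obtain for
all $k$
\begin{equation}\label{eq:small}
\sd(w)\le C\tau,\qquad\sd\bigl(r(\Pi_k)\bigr)\le C\tau,\qquad
\sd\bigl(r(\Pi_k^X)\bigr)\le C\eps .
\end{equation}

\emph{Step 2: the objective.} Put $\Delta_k:=\Pi_k-\Pi_k^X$. The minimizing
properties of the two projectors give
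$\overline{w\,r(\Delta_k)}\le0\le\overline{r(\Delta_k)}$. Moreover,
$\overline{w\,r(\Delta_k)}\ge\bar w\,\overline{r(\Delta_k)}-\sd(w)\sd(r(\Delta_k))$.
By \eqref{eq:small},
\begin{equation}\label{eq:gap}
0\le\overline{r(\Delta_k)}=p^{-1}\Tr(S_X\Delta_k)\le C\tau^2 .
\end{equation}
For $P\in\M$, Taylor's formula gives
$|\overline{\ln r(P)}-\ln\overline{r(P)}|\le C\sd(r(P))^2$. Together with
\eqref{eq:gauss} and \eqref{eq:layer}--\eqref{eq:gap}, this shows
\[
|f(P^{[\ell+1]})-f(P_X)|\le C\tau^2 .
\]
A global minimizer is a fixed point and so generates a constant R-NL sequence.
Letting $\ell\to\infty$ for that sequence gives
\begin{equation}\label{eq:oracle}
f(P_X)-\min_\M f\le C\eps^2,
\end{equation}
and \eqref{eq:value} follows.

\emph{Step 3: the spectrum of $S_X$.} Let $s_1\le\dots\le s_p$ be the eigenvalues
of $S_X$. For $H=I$ the smallest nonzero one converges to $(1-\sqrt c)^2$
\citep{BY}. Hence, with probability tending to one,
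$s_k\ge s_*:=K_0(1-\sqrt c)^2/2$ for all $k>p-n$.

Consider a subsequence along which the spectral distribution of $H$ converges to a
law $\nu$. By \citet{Silverstein}, that of $S_X$ converges almost surely to a law
$\mu$, and the Stieltjes transform $m=m(z)$ of $c\mu$ plus mass $1-c$ at zero
satisfies
\[
z=-\frac1m+c\int\frac{x}{1+xm}\,d\nu(x),\qquad
\operatorname{Im}z>0,\quad\operatorname{Im}m>0 .
\]
Taking imaginary parts gives $c\int|xm/(1+xm)|^2d\nu<1$. By the Cauchy--Schwarz
inequality, $|zm+1|\le\sqrt c$. Stieltjes inversion now shows that $\mu$ has a
density at most $1/(\pi\sqrt c\,x)$ on $(0,\infty)$. In particular, the
distribution functions converge uniformly on $[s_*/2,\infty)$.

The density bound does not depend on $\nu$, and every subsequence has a further
subsequence of this kind. So there is a deterministic $\eta'_n\to0$ such that, with
probability tending to one,
\begin{equation}\label{eq:count}
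p^{-1}\#\{i:|s_i-s_k|\le y\}\le Cy+\eta_n'\qquad
\text{for all }k>p-n\text{ and }y>0 .
\end{equation}
For $y>s_*/2$ this is ensured by taking $C\ge2/s_*$.

\emph{Step 4: the matrices.} Let $k>p-n$. In the basis $V_X$, put
$\beta_i:=|(\Delta_k)_{ii}|\in[0,1]$. The diagonal entries of $\Delta_k$ are
nonpositive for $i\le k$, nonnegative for $i>k$, and sum to zero. Therefore
\[
\|\Delta_k\|_F^2=2k-2\Tr(\Pi_k\Pi_k^X)=\sum_i\beta_i,\qquad
\Tr(S_X\Delta_k)=\sum_i|s_i-s_k|\,\beta_i .
\]
Split the first sum according to whether $|s_i-s_k|\le\tau$. By \eqref{eq:gap} and
\eqref{eq:count},
\begin{equation}\label{eq:proj}
p^{-1}\|\Delta_k\|_F^2\le C\tau+\eta_n'+\frac{\Tr(S_X\Delta_k)}{p\tau}
\le C\tau+\eta_n' .
\end{equation}
Now $H^{[\ell+1]}-H_X=-\sum_{k<p}(\delta_{k+1}-\delta_k)\Delta_k$, and by
admissibility only terms with $k>p-n$ contribute. The triangle inequality gives
$p^{-1}\|H^{[\ell+1]}-H_X\|_F^2\le C(\tau+\eta_n')$. Applying this also to the
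constant sequence $H_\star$, with $\ell\to\infty$, proves \eqref{eq:dist} with
$\eta_n:=C(\eps+\eta_n')$.
\end{proof}

Since the event in Theorem~\ref{thm:global} does not depend on $\Lambda_0$, the
theorem applies to any data-driven eigenvalues with condition number at most
$\kappa$. It allows $p>n$ if the shrinkage is strong enough. It also says something
about the last step of R-NL, which replaces $\Lambda_0$ by updated eigenvalues
$\Lambda_R$. Indeed, \eqref{eq:proj} holds for each $k$ separately. Hence
$p^{-1}\|V^{[\ell]}\Lambda_R(V^{[\ell]})^\top-V_X\Lambda_RV_X^\top\|_F^2
=O(\rho^\ell+\eta_n)$ for every admissible $\Lambda_R$ with bounded entries.

Some relation between $c$ and $\kappa$ is needed for the comparison with $H_X$. Let
$H=I$ and $c<1$, and let half of the $\delta_i$ equal $1$ and half equal $\kappa$.
Choosing the span of $p/2$ observations as the eigenspace for $\kappa$ shows that
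$\min f\le-p\ln\kappa/(2n)$. On the other hand, Lemma~\ref{lem:unif} holds for
every $\kappa$. It gives
\[
f(P_X)=\ln\overline{r(P_X)}+o_P(1)\ge\ln\{(1-\sqrt c)^2/2\}-o_P(1).
\]
Thus \eqref{eq:oracle} fails when $\kappa$ is large.

\subsection{Linear Rate}\label{sec:linear}

We return to fixed $n$ and $p$, and consider the distance to the exact limit. Call
a critical point \emph{regular} if $\cA-\cB$ is nonsingular and
$\lambda_i\neq\lambda_j$ whenever $d_i\ne d_j$. We need one of two conditions:
\begin{itemize}
\item[(a)] $\Lambda_0$ takes values in a fixed countable set. It may depend on the
data in any way.
\item[(b)] $n>3p(p+1)/2$, and $\Lambda_0$ is a Borel function of $S_Z$.
\end{itemize}
Any shrinkage rule satisfies (a) once its output is rounded to finitely many
digits.

\begin{lemma}\label{lem:regular}
Let $n\ge p$ and assume (a) or (b). With probability one, all critical points of
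$f$ on $\M$ are regular.
\end{lemma}

\begin{proof}
We regard $Z=(Z_1,\dots,Z_n)$ as a point of a product of spheres, of dimension
$n(p-1)$, and write $F_Z$ for $F$. We may assume that any $p$ of the $Z_t$ are
linearly independent. Call $(Z,P)$ \emph{good} if $Z\mapsto F_Z(P)$ is a submersion
at $Z$ into the hyperplane $\{A:\Tr(PA)=1\}$. This is an open condition.

\emph{Step 1: good pairs.} Fix $D$. Cover $\M$ by finitely many charts on which
$P=U(P)DU(P)^\top$ with $U(P)\in\Orth$ smooth. On good pairs,
$\Xi(Z,P):=U(P)^\top F_Z(P)U(P)$ is a submersion into $\{A:\Tr(DA)=1\}$. A point
$P$ is critical exactly when $\Xi$ lies in the affine subspace $\mathcal K$ of
matrices commuting with $D$. This subspace has codimension $\dim\M$, and
transversality of $\Xi(Z,\cdot)$ to it means that the Hessian is nonsingular. The
matrices in $\mathcal K$ in which two diagonal blocks share an eigenvalue form a
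proper algebraic subset. It is a finite union of manifolds of codimension larger
than $\dim\M$, so a transversal map misses it. By the transversality theorem, for
almost every $Z$, every critical $P$ with $(Z,P)$ good is regular.

Join $s$ and $t$ by an edge if $Z_s^\top PZ_t\ne0$. If this graph is connected,
then $(Z,P)$ is good. Indeed, let a symmetric $G$ be orthogonal to the range of the
differential. Then each $Z_t$ is a critical point of $z^\top Gz/z^\top Pz$, so
$GZ_t=a_tPZ_t$ for some $a_t$. Symmetry gives $(a_s-a_t)Z_s^\top PZ_t=0$. Hence all
$a_t$ agree, and $G$ is a multiple of $P$.

\emph{Step 2: condition (a).} By countability we may fix $D$. If the graph is
disconnected, the sample splits into two groups with $P$-orthogonal spans. If their
sizes are $j$ and $n-j$, then $\min(j,p)+\min(n-j,p)\le p$. This is impossible for
$n>p$, and Step~1 finishes that case.

Let $n=p$, and let $P$ be critical with a disconnected graph. Choose $U\in\Orth$
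with $U^\top PU=D$ and $U^\top F(P)U$ diagonal. Let $W$ have columns
$W_t:=D^{1/2}U^\top Z_t/\sqrt{q_t(P)}$. Then $W$ is invertible, with unit columns
and orthogonal rows, and $(U,W)$ determines $Z$ semialgebraically. The sample space
has dimension $2\binom p2$, and $\Orth$ has dimension $\binom p2$. We may therefore
discard any semialgebraic family of matrices $W$ of dimension less than
$\binom p2$.

We first discard all $W\notin\Orth$. Let the components of the graph have sizes
$p_1,\dots,p_k$, where $k\ge2$. After permuting columns,
$W=O\diag(W^1,\dots,W^k)$ with $O\in\Orth$, where each $W^a$ is invertible, has
unit columns and orthogonal rows, and has a connected graph with respect to $I$. By
the submersion property with $P=I$, such $W^a$ form a manifold of dimension
$\binom{p_a}2$.

Let $c_1,\dots,c_p$ be the squared row norms of the block-diagonal matrix, and fix
their pattern of equalities. Let $j_1$ and $j_2$ count the unordered pairs of equal
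entries within blocks and across blocks. Since $O\diag(c_i)O^\top$ is diagonal, $O$
ranges over a set of dimension $j_1+j_2$. The block-diagonal orthogonal matrices
that commute with $\diag(c_i)$ form a group of dimension $j_1$, and they can be
moved between $O$ and the blocks without changing $W$. So these $W$ form a set of
dimension at most
\[
\sum_a\binom{p_a}2+j_2\le\sum_a\binom{p_a}2+\sum_{a<a'}p_ap_{a'}=\binom p2 .
\]
Equality requires all $c_i$ to be equal, and hence $W\in\Orth$.

It remains to treat $W\in\Orth$. Let $W\circ W$ be the entrywise square. Its
determinant is analytic, and nonzero at the diagonal matrices in either component
of $\Orth$. We may thus assume that $W\circ W$ is invertible. Here
$\lambda_i=1/(pd_i)$, so $\lambda_i\ne\lambda_j$ whenever $d_i\ne d_j$. With
$N:=D^{-1/2}GD^{-1/2}$, formula \eqref{eq:hess} becomes
\begin{equation}\label{eq:orth}
\langle G,(\cA-\cB)G\rangle
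=\frac1p\Bigl(\|N\|_F^2-\sum_t(W_t^\top NW_t)^2\Bigr)\ge0 .
\end{equation}
This vanishes exactly when $N=W\diag(a)W^\top$ for some $a\in\R^p$. A tangent
vector has zero diagonal, which forces $(W\circ W)a=0$ and hence $G=0$. So $P$ is
regular.

\emph{Step 3: condition (b).} Let $P$ be positive definite and not a multiple of
$I$. Let $G$ and $B$ be symmetric, with $G$ not a multiple of $P$. The function
$\zeta(z):=z^\top Gz/z^\top Pz-z^\top Bz$ is not constant on the sphere. Otherwise
the irreducible real polynomial $z^\top Pz$ would divide $(z^\top Gz)(z^\top z)$.
Its critical set therefore has dimension at most $p-2$. The samples in which all
$Z_t$ are critical for one such $\zeta$ form a semialgebraic set of dimension at
most $3p(p+1)/2+n(p-2)<n(p-1)$. We remove its closure, which is a null set.

By Steps~1 and~2 with $P=I$, the map $Z\mapsto S_Z$ is a submersion into the
matrices of trace one. On each of its level sets, $\Lambda_0$ is constant. Suppose
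that $G$ is orthogonal to the range of the differential of $Z\mapsto F_Z(P)$ along
a level set. By Lagrange multipliers, all $Z_t$ are then critical for $\zeta$ with
some $B$, so $G$ is a multiple of $P$. Thus the map remains a submersion on each
level set, and Step~1 applies there. The pairs $(Z,\Lambda_0)$ with an irregular
critical point form a semialgebraic set, so the exceptional event is Borel.
Fubini's theorem in local coordinates shows that it is null.
\end{proof}

\begin{theorem}\label{thm:linear}
Let $\Lambda_0$ be admissible and assume (a) or (b). With probability one there are
finitely many fixed points, and every R-NL sequence satisfies
\[
\limsup_{\ell\to\infty}\|H^{[\ell]}-H^{[\infty]}\|_F^{1/\ell}\le\varrho<1 .
\]
Here $\varrho$ is the largest eigenvalue below one of $\cA^{-1}\cB$ at the limit,
or zero if there is none. For $p>n$, the operators are those of the $n$-dimensional
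problem.
\end{theorem}

\begin{proof}
Let $n\ge p$. By Lemma~\ref{lem:regular} the critical points are isolated, and by
compactness they are finite in number. By Theorem~\ref{thm:limit} the sequence
converges to a fixed point $P$. There $\lambda_k<\lambda_{k+1}$ whenever
$d_k>d_{k+1}$. Hence $\cA$ is positive definite, and near $P$ the update is a
single-valued smooth map $\Phi$. Differentiating the relation
$F(P)\Phi(P)=\Phi(P)F(P)$ in a tangent direction $G$ gives, for $d_i\ne d_j$,
\[
\frac{\lambda_j-\lambda_i}{d_i-d_j}\,\{d\Phi(G)\}_{ij}
=-\{dF(G)\}_{ij}=(\cB G)_{ij}.
\]
So $d\Phi=\cA^{-1}\cB$. This operator is self-adjoint for the inner product defined
by $\cA$. Its eigenvalues are nonnegative and different from one.

In a chart centered at $P$, write the iterate as $(x_\ell,y_\ell)$, according to
the eigenvalues below one and the remaining ones. Let $\omega>1$ be a lower bound
for the latter. Then
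\begin{equation}\label{eq:cone}
\|x_{\ell+1}\|\le\varrho\|x_\ell\|+o(\|x_\ell\|+\|y_\ell\|),\qquad
\|y_{\ell+1}\|\ge\omega\|y_\ell\|-o(\|x_\ell\|+\|y_\ell\|).
\end{equation}
Near $P$, the inequality $\|y_\ell\|>\|x_\ell\|$ is therefore preserved from one
step to the next. It would make $\|y_\ell\|$ grow geometrically, contrary to
convergence. Hence $\|y_\ell\|\le\|x_\ell\|$ for all large $\ell$, and then
$\|x_{\ell+1}\|\le(\varrho+o(1))\|x_\ell\|$.
\end{proof}

Conditions (a) and (b) cannot simply be dropped. Let $n=p\ge2$ and let $\Lambda_0$
consist of the exact eigenvalues of $S_Z$, which are almost surely distinct. At the
minimizer $P=S_Z^{-1}$ in \eqref{eq:had}, the matrix $W$ is orthogonal, and
$\sum_iW_{it}^2(\delta_i-1/p)=0$ for every $t$. So $W\circ W$ is singular, and by
\eqref{eq:orth} the largest eigenvalue of $\cA^{-1}\cB$ equals one. Sequences that
start near $P$ stay near it, since $f$ is monotone. They converge to $P$, since by
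the \L ojasiewicz inequality the minimum is an isolated critical value. Now
\eqref{eq:cone} holds with $\omega=1$. On the open set of nearby starting points
with $\|y_1\|>\|x_1\|$, it gives $\|y_{\ell+1}\|\ge(1-o(1))\|y_\ell\|$, so
convergence is not linear.

\section{Conclusion}\label{sec:concl}

We have strengthened the convergence theorem for R-NL in three respects. The
iterates almost surely have a limit. They reach it at a linear rate if the
eigenvalues are rounded or the sample is large. In high dimensions and under
\eqref{eq:cond}, they approach the global optimum from every starting point at a
rate that does not depend on the dimension. Although the fixed point need not be
unique, all fixed points are then asymptotically equivalent to the shrinkage
estimate built on a Gaussian sample.

Some questions remain open. Condition \eqref{eq:cond} is only sufficient, and it is
restrictive for ill-conditioned $\Lambda_0$. Theorem~\ref{thm:global} has a
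vanishing error term and does not establish exact uniqueness. Finally, we have not
proved a linear rate for the unrounded shrinkage rule of \citet{LW22} when
$n\le3p(p+1)/2$.

\end{document}
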